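# The Optimal Addition Rule for Best Arm Identification in a Growing Single Rooted DAG

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pélissier, Nakamura and Tabata studied best arm identification in a search DAG that receives $\lfloor t^b\rfloor$ new nodes during the first $t$ samples. In the worst case, their sample complexity bound has order $(\varepsilon^{-2}\ln\frac1{\varepsilon\delta})^{1/(1-b)}$, and it gives nothing at the UCT rate $b=1$. We determine how far the bound can be lowered by choosing where the nodes are added. The results cover every DAG in which expansions preserve the existing leaves and the kinds of expansion available below each arm never run out. The exponent $1/(1-b)$ is replaced by a partial sum $1+b+\dots+b^{m-1}$, and we find $m$ exactly. At fixed risk, $m$ is a step function of $\delta$ with explicit jumps. At small risk and accuracy, $m=1+\lceil\log_2(1+\rho)\rceil$, where $\rho$ is a radius in a graph that records the transpositions between arms. The upper and lower bounds match up to constant factors. At $b=1$, a feature selection DAG needs $\Theta(\varepsilon^{-4}\ln^2\frac1\delta)$ samples, while a tree admits no bound polynomial in $1/\varepsilon$ and $1/\delta$.

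**Keywords:** DAG, MCTS, BAI, Expansion policy, Lower bound

## 1 Introduction

A Monte Carlo search samples the leaves of a graph while it enlarges that graph. In the fixed confidence setting these two activities compete, since every new leaf may overturn the recommendation.

Pélissier, Nakamura and Tabata [2019] formalized this for single rooted directed acyclic graphs (SR-DAGs). Their search performs $\lfloor t^b\rfloor$ expansions in $t$ steps. It must return a child of the root that is $\varepsilon$-optimal, with probability $1-\delta$, for the leaves present when it stops. When the gap at the root is at most $\varepsilon$, their bound is the larger solution of $\varepsilon^2\tau=8\tau^b\ln(\tau^b/\delta)$, which has order
$$\Big(\varepsilon^{-2}\ln\frac{1}{\varepsilon\delta}\Big)^{1/(1-b)}.\tag{1}$$
This is the time at which sampling catches up with growth. They argue that one expansion per sample, as in UCT, is too fast for their architecture, and they ask for better expansion policies.

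Sampling need not catch up, however. A leaf below the recommended arm cannot make the recommendation wrong, so it can be left unsampled. The search should therefore expand below the arm it will eventually recommend. It does not know that arm, and each wrong prediction leaves a larger batch of leaves to examine. We find the exact cost of this trade-off.

**Related work.** For $n$ fixed arms, the worst-case complexity is $\Theta(n\varepsilon^{-2}\ln\frac1\delta)$ [Even-Dar et al., 2006; Mannor and Tsitsiklis, 2004]. Fixed game trees and graphs are treated by Kaufmann and Koolen [2017] and Huang et al. [2017]. Leurent and Maillard [2020] quantify the benefit of merging states in discounted planning. Chen and Chen [2026] let the learner choose between expanding and sampling in a finite tree. Polynomial expansion schedules come from progressive widening [Gaudel and Sebag, 2010; Couëtoux et al., 2011]. Bandits with arriving arms have been studied for regret, with arrivals outside the learner's control [Ghalme et al., 2020; Zheng et al., 2026].

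The closest later work is Pélissier [2026]. It uses the observation above, that regions reachable from the recommended action need not be explored, to separate root certification from best leaf identification on a constructed family. Expansions there are optional, and its expansion policy is not claimed to be optimal. To our knowledge, (1) remains the best published bound under the schedule $t^b$.

Our proofs borrow two familiar devices. One is halving a path, as in the connectivity game of Karchmer and Wigderson [1990]. The other is hiding rare good arms in a reservoir, as in lower bounds for infinitely many arms [Aziz et al., 2018; de Heide et al., 2021].

**Our contribution.** We keep the expansion schedule and the correctness criterion of Pélissier et al. [2019], and optimize over the sampling, addition, stopping and recommendation rules. Theorem 1 gives an algorithm whose exponent is strictly smaller than that of (1), and finite at $b=1$. Theorem 2 is a lower bound for all algorithms, including adaptive and randomized addition rules. Theorem 3 shows that they match on each DAG of our class.

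## 2 Best Arm Identification with a Free Addition Rule

### 2.1 SR-DAG formalism

#### 2.1.1 Open DAGs

The *arms* are the children of the root, and they form a finite set $\mathcal A$. The *type* $A(\ell)\subseteq\mathcal A$ of a leaf $\ell$ is the nonempty set of arms from which it can be reached. Each leaf has an oracle returning independent samples in $[0,1]$ with unknown mean $\mu_\ell$. Let $\mathcal L_t$ be the leaf set after round $t$, and let $n_0=|\mathcal L_0|$. All internal nodes maximize, so the value of an arm is
$$V_t(a)=\max\{\mu_\ell:\ \ell\in\mathcal L_t,\ a\in A(\ell)\}.$$

Fix $b\in(0,1]$. In round $t\ge1$, the algorithm first performs an expansion of its choice if $\lfloor t^b\rfloor>\lfloor(t-1)^b\rfloor$. It then samples one leaf. We call the DAG *open* if the following conditions hold.

* **(A1)** Each expansion creates one leaf, taken from a countable set of potential leaves with fixed, known types. Earlier leaves keep their oracles and types.
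* **(A2)** There is a family $\mathcal H$ of nonempty subsets of $\mathcal A$, covering $\mathcal A$, such that a leaf of any type in $\mathcal H$ can always be created. The type of every non-initial leaf is contained in a member of $\mathcal H$.

We also assume that no arm lies above all initial leaves. Otherwise that arm can be returned at time $0$.

Widening, which attaches new terminal leaves to internal nodes of the initial DAG, gives open DAGs when the supply is unlimited and every arm can be widened. This is a special case of the original model. Deepening satisfies (A1) if an expanded leaf hands its oracle to a stopping child. With that convention, every tree with infinitely many nodes below each arm is open.

#### 2.1.2 $(\varepsilon,\delta)$-PAC learning framework

An *instance* fixes the oracles of all potential leaves in advance. An algorithm, possibly randomized, stops after $\tau\ge0$ rounds and returns an arm $\hat a$. The answer is *wrong* if
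$$V_\tau(\hat a)<\max_{\ell\in\mathcal L_\tau}\mu_\ell-\varepsilon.$$
The algorithm is $(\varepsilon,\delta)$-correct if it is wrong with probability at most $\delta$ on every instance. The *sample complexity* $T(\varepsilon,\delta)$ of the DAG is the least integer $T$ for which some algorithm satisfies
$$\mathbb P(\tau>T\text{ or }\hat a\text{ is wrong})\le\delta\quad\text{on every instance.}$$

#### 2.1.3 The transposition graph

Let $\Gamma$ be the graph on $\mathcal A$ in which two arms are adjacent when some member of $\mathcal H$ contains both. For sets of arms $X,Y$, let $d(X,Y)$ be the least distance in $\Gamma$ between an arm of $X$ and an arm of $Y$. It is infinite when there is no path. Define
$$\rho=\min_{E\in\mathcal H}\max_{\ell\in\mathcal L_0}d(A(\ell),E),\qquad m^*=1+\lceil\log_2(1+\rho)\rceil .$$
Both are finite when $\Gamma$ is connected, and infinite for trees.

With $q$ ranging over probability distributions, put
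$$\lambda_0=\min_{q\text{ on }\mathcal A}\ \max_{\ell\in\mathcal L_0}\ q\{a: a\notin A(\ell)\},$$
$$\lambda_m=\min_{q\text{ on }\mathcal H}\ \max_{\ell\in\mathcal L_0}\ q\{E: d(A(\ell),E)\ge2^{m-1}\}\qquad(m\ge1).$$
Each $\lambda_m$ is the value of a finite linear program. The *critical risks* and the *exponents* are
$$\delta_m=2^{-m}\lambda_m,\qquad \sigma_m=1+b+\dots+b^{m-1}.$$

The sequence $\lambda_m$ is nonincreasing. (For $\lambda_1\le\lambda_0$, replace each arm by a member of $\mathcal H$ containing it.) Moreover,
$$\lambda_m\ge1/n_0\ \text{ for } m<m^*,\qquad \lambda_m=0\ \text{ for } m\ge m^*.\tag{2}$$
Indeed, for $m<m^*$ the $n_0$ sets measured by $q$ cover its whole domain. For $m\ge m^*$ we have $\rho<2^{m-1}$, so $q$ can be concentrated on a type attaining $\rho$.

### 2.2 STEER-exMCDS

#### 2.2.1 Sampling policy

We use Median Elimination [Even-Dar et al., 2006]. Given $n$ distributions on $[0,1]$, $\alpha\in(0,1)$ and $\gamma\in(0,\frac12]$, it always takes $O(n\alpha^{-2}\ln\frac1\gamma)$ samples. With probability at least $1-\gamma$, it returns a distribution whose mean is within $\alpha$ of the largest.

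The search has at most $m$ phases, an accuracy $\alpha$ and a risk $\zeta$. Let $B_0=\mathcal L_0$, and let $B_j$ be the set of leaves created during phase $j$.

Phase $j$ runs Median Elimination on $B_{j-1}$ and then estimates the mean of the winner to within $\alpha$ from fresh samples. Each of these two steps is given risk $\zeta/(2m)$. We pad the phase to exactly $N|B_{j-1}|$ rounds, where
$$N=\lceil C_0\alpha^{-2}\ln(2m/\zeta)\rceil$$
and $C_0$ is a universal constant. If $B_{j-1}$ is empty, the phase takes no time and has no winner.

The *champion* $\ell_j$ is the winner with the highest estimate among phases $1,\dots,j$. Its estimate is denoted by $\hat v_j$.

#### 2.2.2 Expansion policy

> **Algorithm STEER-exMCDS**$(m,\varepsilon,\zeta)$
>
> Set $\alpha=\varepsilon/3$. Draw $E_1\in\mathcal H$ from a distribution attaining $\lambda_m$.
>
> For $j=1,\dots,m$, run phase $j$, creating only leaves of type $E_j$. Put $d_j=d(A(\ell_j),E_j)$ and apply the first rule whose condition holds.
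>
> 1. **Stop.** If $d_j=0$, return an arm of $A(\ell_j)\cap E_j$.
> 2. **Guess.** If $j=m$, return an arm of $A(\ell_j)$ or an arm of $E_j$, according to a fair coin.
> 3. **Halve.** If $d_j<2^{m-j}$, let $E_{j+1}\in\mathcal H$ contain a middle edge of a shortest path from $A(\ell_j)$ to $E_j$.
> 4. **Bet.** Otherwise, let $E_{j+1}$ be $E_j$ or a member of $\mathcal H$ meeting $A(\ell_j)$, according to a fair coin.

The next champion has type $A(\ell_j)$ or $E_j$. Rule 3 moves the expansions closer to both possibilities. Rule 4 is used when too few phases remain to close the distance.

### 2.3 Sample complexity guarantees

**Theorem 1.** *There is a universal constant $C$ such that, for every open DAG, $b\in(0,1]$, $m\ge1$ and $\varepsilon,\zeta\in(0,1)$, STEER-exMCDS is $(\varepsilon,\delta_m+\zeta)$-correct and always satisfies*
$$\tau\le n_0\Big(C\varepsilon^{-2}\ln\frac{2m}{\zeta}\Big)^{\sigma_m}.$$

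The proof is in Appendix A. For $\delta\le\frac12$, taking $\zeta=\delta/2$ gives a universal $C'$ with
$$T(\varepsilon,\delta)\le n_0\Big(C'\varepsilon^{-2}\ln\frac1\delta\Big)^{\sigma_m},\qquad m=\min\{m^*,\lceil\log_2(2/\delta)\rceil\}.\tag{3}$$

***Remark.*** *The algorithm only needs its own requests, at most $\tau^b$ of them, to be available and to preserve earlier leaves. Theorem 1 therefore also holds in sufficiently large finite DAGs, and in DAGs that permit other kinds of expansion as well.*

## 3 Lower Bound for Every Addition Rule

**Theorem 2.** *Fix an open DAG, $b\in(0,1]$ and $\eta\in(0,\frac12]$. There is $c>0$, depending only on $\eta,b,n_0$ and $|\mathcal H|$, with the following property. Let $m$ be an integer with $1\le m\le m^*$. Let $0<v_0<\dots<v_m<1$ have consecutive differences larger than $\varepsilon$. Suppose that*
$$\chi\ge\max_{i,k}\frac{(v_i-v_k)^2}{v_k(1-v_k)},\qquad L\ge2\eta,\qquad x=\frac{cL}{\chi},\qquad x^b\ge m .$$
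*Then, for every algorithm, there is a Bernoulli instance with means in $\{v_0,\dots,v_m\}$ on which*
$$\mathbb P(\tau>x^{\sigma_m}\text{ or }\hat a\text{ is wrong})\ \ge\ e^{-4mL}\,\delta_{m-1}.$$

The proof, in Appendix B, keeps the best leaf far in $\Gamma$ from a large batch of leaves. If that batch has about $t^b$ leaves, a few better leaves hidden in it cannot be detected before time about $xt^b$. The leaves created in the meantime cannot be close to both the batch and the old best leaf. Deciding whether to hide the better leaves therefore restores the situation at time $xt^b$, with half the distance and about half the probability.

Together, the two theorems give our main result. It is proved in Appendix C.

**Theorem 3.** *Fix an open DAG and $b\in(0,1]$. Implied constants may depend on all quantities held fixed.*

**(a) Fixed risk.** *If $\delta_m<\delta<\delta_{m-1}$ for an integer $1\le m\le m^*$, then as $\varepsilon\to0$,*
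$$T(\varepsilon,\delta)=\Theta\big(\varepsilon^{-2\sigma_m}\big).$$
*The best worst-case value of $\mathbb E\tau$ among $(\varepsilon,\delta)$-correct algorithms has the same order.*

**(b) Fixed accuracy.** *Let $\varepsilon\in(0,1)$ with $1/\varepsilon$ not an integer, and let $m=\min\{m^*,\lfloor1/\varepsilon\rfloor\}$. Then as $\delta\to0$,*
$$T(\varepsilon,\delta)=\Theta\big((\ln\tfrac1\delta)^{\sigma_m}\big).$$

**(c) Finite radius.** *If $\rho<\infty$, then uniformly over all sufficiently small $\varepsilon$ and $\delta$,*
$$T(\varepsilon,\delta)=\Theta\big((\varepsilon^{-2}\ln\tfrac1\delta)^{\sigma_{m^*}}\big).$$

**(d) Infinite radius.** *Let $\rho=\infty$. If $b<1$, then $T(\varepsilon,\delta)=(\varepsilon^{-2}\ln\frac1\delta)^{1/(1-b)+o(1)}$ as $(\varepsilon,\delta)\to(0,0)$. If $b=1$, then $T(\varepsilon,\varepsilon)=\exp\big(\Theta(\ln^2\frac1\varepsilon)\big)$.*

Among these regimes, the exponent of (1) is optimal only when the radius is infinite and both parameters tend to zero.

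Part (a) also shows that confidence cannot be amplified at constant cost, as it can on a fixed graph. Lowering $\delta$ across a positive critical risk $\delta_m$, by however little, multiplies the complexity by a factor of order $\varepsilon^{-2b^m}$.

## 4 Application: Transpositions in Feature Selection

### 4.1 A widening feature DAG

Take $K$ shortlisted features and an unlimited pool of further features, and fix $2\le r<K$. Below the root, the initial DAG contains the nonempty subsets of the shortlist of size at most $r$, ordered by inclusion. Each has a stopping leaf. An expansion attaches to such a subset $F$ a terminal leaf $F\cup\{g\}$, where $g$ comes from the pool.

The arms are the $K$ shortlisted features, and $\mathcal H$ consists of their $r$-subsets. The graph $\Gamma$ is complete, so $\rho=1$ and $m^*=2$. By symmetry, $\delta_0=1-1/K$ and $\delta_1=(1-r/K)/2$. For small $\varepsilon$ and $\delta$,
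$$T(\varepsilon,\delta)=\Theta\big((\varepsilon^{-2}\ln\tfrac1\delta)^{1+b}\big).$$

### 4.2 Comparison with trees

Unfold this DAG into a tree, and treat the copies of a leaf as unrelated. As in every open tree with $K$ arms, all types are singletons, so
$$\delta_m=2^{-m}(1-1/K)\qquad(m\ge0).$$
For $K=10$, $r=2$ and $\delta=0.1$, Theorem 3(a) applies with $m=4$ to the tree and with $m=2$ to the DAG. The exponents of $1/\varepsilon$ are as follows.

| $b$ | Bound (1) | Tree, optimal | DAG, optimal |
|---|---|---|---|
| 0.3 | 2.857 | 2.834 | 2.6 |
| 0.5 | 4 | 3.75 | 3 |
| 0.9 | 20 | 6.878 | 3.8 |
| 1 | none | 8 | 4 |

Sparser transpositions give all the intermediate exponents. Suppose that each of the arms $1,\dots,K$ has a private initial leaf, and that $\mathcal H$ consists of the pairs $\{i,i+1\}$. Then $\rho=\lceil K/2\rceil-1$ and $m^*=\lceil\log_2K\rceil$.

## 5 Summary and Discussions

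In an open DAG, the best addition rule truncates the geometric series $1/(1-b)$. Three mechanisms limit the number of terms. Random bets give about $\log_2(1/\delta)$ terms, halving through transpositions gives about $\log_2\rho$, and the bounded range of the rewards gives about $1/\varepsilon$. Theorem 3 shows that no other mechanism does better in the regimes considered.

As in the original model, correctness refers only to the leaves present at the stopping time. Our bounds are worst-case over the means, and do not replace gap-dependent bounds on easy instances.

**Future directions.** The lower bound uses (A1), so it does not cover expansions that discard the value of a temporary leaf. We have not determined the exact order at the boundary values $\delta=\delta_m$ and $1/\varepsilon\in\mathbb N$. Parts (b)–(d) concern high-probability bounds on $\tau$, and the optimal expectation may be smaller. Two-player DAGs need a different analysis, because a new leaf below a minimizing node can lower the value of the recommended arm.

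## References

M. Aziz, J. Anderton, E. Kaufmann and J. Aslam. Pure exploration in infinitely-armed bandit models with fixed-confidence. arXiv:1803.04665, 2018.

P. Chen and X. Chen. Two-fidelity best-action identification for stochastic minimax tree. arXiv:2606.01708, 2026.

A. Couëtoux, J.-B. Hoock, N. Sokolovska, O. Teytaud and N. Bonnard. Continuous upper confidence trees. *LION*, 2011.

E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR* 7, 2006.

R. Gaudel and M. Sebag. Feature selection as a one-player game. *ICML*, 2010.

G. Ghalme, S. Dhamal, S. Jain, S. Gujar and Y. Narahari. Ballooning multi-armed bandits. arXiv:2001.10055, 2020.

R. de Heide, J. Cheshire, P. Ménard and A. Carpentier. Bandits with many optimal arms. arXiv:2103.12452, 2021.

R. Huang, M. Ajallooeian, C. Szepesvári and M. Müller. Structured best arm identification with fixed confidence. *ALT*, 2017.

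M. Karchmer and A. Wigderson. Monotone circuits for connectivity require super-logarithmic depth. *SIAM J. Discrete Math.* 3, 1990.

E. Kaufmann and W. Koolen. Monte-Carlo tree search by best arm identification. *NeurIPS*, 2017.

E. Leurent and O.-A. Maillard. Monte-Carlo graph search: the value of merging similar states. *ACML*, 2020.

S. Mannor and J. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. *JMLR* 5, 2004.

A. Pélissier. Certify the decision, not the outcome: Bayesian experimental design on search graphs. arXiv:2612.02877, 2026.

A. Pélissier, A. Nakamura and K. Tabata. Feature selection as Monte-Carlo search in growing single rooted directed acyclic graph by best leaf identification. *SIAM Data Mining*, 2019. arXiv:1811.07531.

D. Zheng, X. Xu and Y. Yang. Multi-armed bandits with arriving arms: sequential screening, dynamic regret, and sublinear guarantees. arXiv:2606.09002, 2026.

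# Supplementary materials

## A Proof of Theorem 1

**Duration.** Let $t_j$ be the time at which phase $j$ ends, with $t_0=0$. Then
$$t_j=N\sum_{i<j}|B_i|=N\big(n_0+\lfloor t_{j-1}^b\rfloor\big).$$
Since $\sigma_{j+1}=1+b\sigma_j$, induction gives
$$t_j\le n_0(2N)^{\sigma_j}.\tag{4}$$
This proves the bound on $\tau$.

**Correctness.** By the guarantee of Median Elimination, Hoeffding's inequality and a union bound, there is an event $S$ of probability at least $1-\zeta$ on which every executed phase satisfies
$$\mu_{\ell_j}\ge\hat v_j-\alpha,\qquad \mu_\ell\le\hat v_j+2\alpha\quad\text{for all }\ell\in B_0\cup\dots\cup B_{j-1}.\tag{5}$$

Work on $S$ at the end of phase $j$. If a best current leaf lies in $B_j$, every arm of $E_j$ is optimal. Otherwise, by (5), every arm of $A(\ell_j)$ is $\varepsilon$-optimal. Hence Rule 1 is correct on $S$, and at least one of the two options of Rule 2 is correct on $S$. Therefore
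$$\mathbb P(\text{wrong})\le\zeta+\tfrac12\,\mathbb P(\text{Rule 2 is used}).$$

Call phase $j$ *far* if it is executed and $d_j\ge2^{m-j}$. Rule 2 is used exactly when phase $m$ is far. Phase 1 samples only initial leaves, so $\ell_1$ is independent of $E_1$. Phase 1 is thus far with probability at most $\lambda_m$.

Now suppose that the algorithm continues after phase $j<m$. We have $A(\ell_{j+1})\in\{A(\ell_j),E_j\}$.

* If phase $j$ is not far, Rule 3 places $E_{j+1}$ within distance $\lfloor d_j/2\rfloor<2^{m-j-1}$ of both sets. So phase $j+1$ is not far.
* If phase $j$ is far, Rule 4 makes $E_{j+1}$ meet each of the two sets with probability at least $\frac12$. Phase $j+1$ samples only $B_j$, so $\ell_{j+1}$ is independent of the coin given the past. Hence $d_{j+1}=0$ with conditional probability at least $\frac12$.

Phase $m$ is therefore far with probability at most $2^{-(m-1)}\lambda_m$, and the error probability is at most $\zeta+\delta_m$. ∎

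## B Proof of Theorem 2

### B.1 Constants and the inductive statement

Put
$$h=\max\{2,|\mathcal H|\},\qquad\kappa=4h\ln(1/\eta),\qquad J=\lceil n_0/\eta\rceil.$$
Choose an integer $Q\ge2$, and then $c$, such that
$$Q^b\ge2\kappa\Big(4+\frac{\ln(2n_0/\eta)}{2\eta}\Big),\qquad c=Q^{-J}\min\Big\{\frac1{4\kappa},\frac{\eta}{8n_0^2}\Big\}.\tag{6}$$
We will use $x\ge1$, $Q^b\ge\kappa/\eta$ and $1-\eta\ge e^{-2\eta}\ge e^{-L}$.

Let $f_v$ be the Bernoulli mass function with mean $v$. For $u,v\in\{v_0,\dots,v_m\}$,
$$\mathbb E_{o\sim f_u}\frac{f_u(o)}{f_v(o)}=1+\frac{(u-v)^2}{v(1-v)}\le e^{\chi}.\tag{7}$$
By Jensen's inequality, also $\mathrm{KL}(f_u\|f_v)\le\chi$.

Fix an algorithm. The *history* up to time $t$ consists of its random seed and its observations in the first $\min(t,\tau)$ rounds. It determines the leaves created and whether $\tau\le t$. For $1\le j\le m$, define
$$r_j=\lfloor2^{m-1-j}\rfloor,\qquad\pi_j=2^{-(j-1)}e^{-4jL}\lambda_{m-1}.$$
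Thus $r_m=0$ and $\pi_m=e^{-4mL}\delta_{m-1}$.

**Definition.** A *trap of order $j$* is a tuple $(\nu,X,i,t)$. Here $\nu$ is a probability distribution on Bernoulli instances, $X\subseteq\mathcal A$, $1\le i\le j$, and $t\ge Qx^{\sigma_j}$ is an integer. Two conditions are required.

1. Almost surely under $\nu$, all means lie in $\{v_0,\dots,v_i\}$, and every leaf of mean $v_i$ has type contained in $X$.
2. Let $Y=\{a: d(\{a\},X)\ge r_j\}$. When the algorithm runs on an instance drawn from $\nu$, the following disjoint events have total probability at least $\pi_j$.
   * $W$: $\tau\le t/Q$ and the answer is wrong.
   * $G$: $\tau>t$, the set $\mathcal L_t$ contains a leaf of mean $v_i$, and at least a fraction $1/h$ of the leaves in $\mathcal L_t\setminus\mathcal L_0$ have type contained in $Y$.

**Lemma 4.** *There is a trap of order 1.*

**Lemma 5.** *If there is a trap of order $j<m$ with $t<x^{\sigma_m}$, then there is a trap of order $j+1$.*

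A trap of order $m$ has $t\ge x^{\sigma_m}$. So the lemmas produce a trap of some order $j\le m$ with $t\ge x^{\sigma_m}$. On $W\cup G$, the answer is wrong or $\tau>x^{\sigma_m}$. This has probability at least $\pi_j\ge\pi_m$ under $\nu$, and hence on some fixed instance. Theorem 2 follows.

### B.2 Proof of Lemma 4

Let $P$ be the law of the run when all means equal $v_0$. Put $u_k=\lceil x\rceil Q^k$. The $J$ windows $(u_{k-1},u_k]$, $1\le k\le J$, are disjoint. So one of their right endpoints $t=u_k\ge Qx$ satisfies
$$P(t/Q<\tau\le t)\le1/J\le\eta\lambda_{m-1},$$
where the last inequality uses (2).

We choose an initial leaf $\ell^\circ$ and an event $F_0$, determined by the history up to time $t$, with $P(F_0)\ge\lambda_{m-1}$.

* Suppose $m=1$. Apply the definition of $\lambda_0$ to the random arm that equals $\hat a$ if $\tau\le t$ and a fixed arm otherwise. This gives $\ell^\circ$ for which $F_0=\{\tau>t\text{ or }\hat a\notin A(\ell^\circ)\}$ has the required probability.
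* Suppose $m\ge2$. Define a random $E\in\mathcal H$, breaking ties in a fixed way. If $\tau\le t$, let $E$ contain $\hat a$. Otherwise, let $E$ contain the types of at least a fraction $1/h$ of the leaves in $\mathcal L_t\setminus\mathcal L_0$, which (A2) allows. The definition of $\lambda_{m-1}$, applied to the law of $E$, gives $\ell^\circ$ for which $F_0=\{d(A(\ell^\circ),E)\ge r_1\}$ has the required probability.

Let $F=F_0\setminus\{t/Q<\tau\le t\}$. Then $P(F)\ge(1-\eta)\lambda_{m-1}\ge1/(2n_0)$.

Raise the mean of $\ell^\circ$ to $v_1$. Let $\nu$ be concentrated on this instance, and let $P'$ be the law of its run. For the tuple $(\nu,A(\ell^\circ),1,t)$, Condition 1 holds and $F\subseteq W\cup G$. It remains to bound $P'(F)$.

On histories up to time $t$, let $U=\ln(dP/dP')$ and $D=\mathbb E_PU$. By the chain rule and (6),
$$D\le t\chi\le2cLQ^J\le\frac{\eta L}{4n_0^2}.$$
Pinsker's inequality gives $\mathbb E_PU^-\le\mathbb E_P(e^{-U}-1)^+\le\sqrt{D/2}$. Since $\eta\le L/2$,
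$$\mathbb E_P[U\mid F]\le\frac{\mathbb E_PU^+}{P(F)}\le2n_0\big(D+\sqrt{D/2}\big)\le\frac{\eta L}{2n_0}+\sqrt{\frac{\eta L}2}\le L.$$
Jensen's inequality now yields
$$P'(F)=P(F)\,\mathbb E_P[e^{-U}\mid F]\ge e^{-L}P(F)\ge e^{-2L}\lambda_{m-1}\ge\pi_1.\qquad∎$$

### B.3 Proof of Lemma 5

Let $(\nu,X,i,t)$ be the trap, with its set $Y$ and events $W,G$. Let $P$ be the joint law of the means $\mu\sim\nu$ and the run on $\mu$. Since $j<m$, we have $r_j\ge1$, so $X\cap Y=\varnothing$.

**Step 1: the next time.** From $t<x^{\sigma_m}$ we get $t^{1-b}\le x^{1-b^m}\le x$, that is, $t\le xt^b$. Put $u_k=\lceil xt^b\rceil Q^k$. Choose $1\le k\le J$ so that $t'=u_k$ satisfies
$$P(G\cap\{t'/Q<\tau\le t'\})\le\eta P(G).$$
Then
$$t'/Q\ge t,\qquad t'\ge Qx^{\sigma_{j+1}},\qquad t'\chi\le2cLQ^Jt^b\le\frac{Lt^b}{2\kappa}.\tag{8}$$

**Step 2: the algorithm cannot serve both sides.** We claim that the type of every non-initial leaf is at distance at least $r_{j+1}$ from $X$ or from $Y$. This is trivial if $r_{j+1}=0$. Otherwise $r_j=2r_{j+1}$. The type is a clique of $\Gamma$, so if both distances were at most $r_{j+1}-1$, we would have $d(X,Y)\le2r_{j+1}-1<r_j$. This contradicts the definition of $Y$.

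For $Z\in\{X,Y\}$, let $F_Z$ be the event that $G$ occurs together with one of the following:

* $\tau\le t'/Q$ and $\hat a\notin Z$;
* $\tau>t'$ and at least half of the leaves $\ell\in\mathcal L_{t'}\setminus\mathcal L_0$ satisfy $d(A(\ell),Z)\ge r_{j+1}$.

By the claim and $X\cap Y=\varnothing$, the events $F_X$ and $F_Y$ cover $G\setminus\{t'/Q<\tau\le t'\}$. One of them therefore has probability at least $(1-\eta)P(G)/2$.

Suppose that $F_X$ does. Then $(\nu,X,i,t')$ is a trap of order $j+1$. Indeed, the union of its two events contains the disjoint events $W$ and $F_X$, whose total probability is at least $(1-\eta)\pi_j/2\ge\pi_{j+1}$. We may thus assume that
$$P(F_Y)\ge(1-\eta)P(G)/2.\tag{9}$$

**Step 3: hiding better leaves.** Call a potential leaf *eligible* if it is non-initial and its type is contained in $Y$. On $G$, the set $\mathcal L_t$ contains at least
$$n=\big\lceil\lfloor t^b\rfloor/h\big\rceil\ge t^b/(2h)$$
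eligible leaves. Define $p$ by $(1-p)^n=\eta$, and let $\bar p=p/(1-\eta)$. Then
$$\bar p\le\frac{2\ln(1/\eta)}{n}\le\frac{\kappa}{t^b}.\tag{10}$$

Draw $\mu\sim\nu$. Independently, mark each eligible potential leaf with probability $p$, and let $\xi_\ell\in\{0,1\}$ indicate whether $\ell$ is marked. Raise the means of the marked leaves to $v_{i+1}$, and call the resulting distribution of instances $\nu'$. We show that $(\nu',Y,i+1,t')$ is a trap of order $j+1$. Condition 1 holds by construction. Write $W',G'$ for its two events.

Let $P'$ be the joint law of $\mu$, $\xi$ and the run on the modified instance. We continue to regard $W$ and $F_Y$ as sets of pairs consisting of the *unmodified* means $\mu$ and a history up to time $t'$. For fixed $\mu$ and $\xi$, the likelihood ratio of such a history under $P'$ against $P$ is $\prod_\ell R_\ell^{\xi_\ell}$, where
$$R_\ell=\prod_{\text{observations }o\text{ of }\ell}\frac{f_{v_{i+1}}(o)}{f_{\mu_\ell}(o)}.$$

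**Step 4: earlier errors survive.** If $W$ occurs and no leaf of $\mathcal L_\tau$ is marked, the answer is also wrong for the modified instance, so $W'$ occurs. On this event the likelihood ratio equals 1. At most $(t/Q)^b$ leaves are created on $W$, and
$$(1-p)^{(t/Q)^b}\ge\eta^{2h/Q^b}=e^{-\kappa/(2Q^b)}\ge1-\eta.$$
Therefore
$$P'(W\cap\{\text{no leaf of }\mathcal L_\tau\text{ is marked}\})\ge(1-\eta)P(W).\tag{11}$$

**Step 5: the hidden leaves go undetected.** Let $M$ be the event that at least one of the first $n$ eligible leaves created is marked. On $F_Y\cap M$, the set $\mathcal L_t$ contains a leaf of mean $v_{i+1}$, while every arm outside $Y$ has value at most $v_i<v_{i+1}-\varepsilon$. Hence $F_Y\cap M\subseteq W'\cup G'$.

Give weight $w_\ell=\bar p$ to the first $n$ eligible leaves created, weight $p$ to later eligible leaves, and weight $0$ to all other leaves. The weight of a leaf is determined before it is first sampled. Put $\Lambda=\prod_\ell R_\ell^{w_\ell}$.

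Fix $\mu$ and a history in $F_Y$. Under the product law of the marks, $M$ has probability $1-\eta$, and $\mathbb E_\xi[\xi_\ell\mid M]=w_\ell$ for every leaf present. By Jensen's inequality,
$$\mathbb E_\xi\Big[\mathbf 1_M\prod_\ell R_\ell^{\xi_\ell}\Big]\ge(1-\eta)\Lambda.$$
Integrating over $F_Y$ gives
$$P'(F_Y\cap M)\ge(1-\eta)e^{-L}\big(P(F_Y)-\gamma\big),\qquad\text{where }\gamma=P(\Lambda<e^{-L}).\tag{12}$$

To bound $\gamma$, write $\Lambda^{-1/\bar p}$ as a product over at most $t'$ rounds. A round that observes $o$ at leaf $\ell$ contributes the factor $\big(f_{\mu_\ell}(o)/f_{v_{i+1}}(o)\big)^{w_\ell/\bar p}$. The exponent lies in $[0,1]$ and is fixed before $o$ is drawn. By concavity and (7), the conditional expectation of this factor, given $\mu$ and the past, is at most $e^\chi$. With (8) and (10), we obtain
$$\mathbb E_P\Lambda^{-1/\bar p}\le e^{t'\chi}\le e^{L/(2\bar p)}.$$
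Markov's inequality gives $\gamma\le e^{-L/(2\bar p)}\le e^{-Lt^b/(2\kappa)}$. Now $t^b\ge Q^bx^b\ge Q^bm$. Using (6), $L\ge2\eta$ and (2),
$$\gamma\le e^{-4mL}\Big(\frac{\eta}{2n_0}\Big)^m\le\eta\pi_m\le\eta\pi_{j+1}.$$

**Step 6: conclusion.** The events in (11) and (12) are disjoint, because $\tau\le t/Q$ on the first and $\tau>t$ on the second. Adding their probabilities and using (9),
$$P'(W'\cup G')\ge\tfrac12e^{-3L}\big(P(W)+P(G)\big)-\gamma\ge(e^{L}-\eta)\,\pi_{j+1}\ge\pi_{j+1}.\qquad∎$$

## C Proof of Theorem 3

For $\varepsilon\le1/(8m)$, the *standard levels* $v_i=\frac12+2i\varepsilon$ are admissible in Theorem 2, with $\chi=22m^2\varepsilon^2$.

**(a)** The upper bound is Theorem 1 with $\zeta=\delta-\delta_m$.

For the lower bound, choose $\eta$ so small that $\delta'=e^{-8m\eta}\delta_{m-1}>\delta$. Apply Theorem 2 with $L=2\eta$ and the standard levels. Then $x=\Theta(\varepsilon^{-2})$, and $x^b\ge m$ for small $\varepsilon$. It follows that $T(\varepsilon,\delta)>x^{\sigma_m}$. Moreover, every $(\varepsilon,\delta)$-correct algorithm has an instance with $\mathbb P(\tau>x^{\sigma_m})\ge\delta'-\delta$. On that instance, $\mathbb E\tau\ge(\delta'-\delta)x^{\sigma_m}$.

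**(b)** Since $m\varepsilon<1$, admissible levels exist. Fix them, and take
$$\eta=\frac12,\qquad L=\frac{\ln(1/\delta)}{8m}.\tag{13}$$
For small $\delta$, the hypotheses of Theorem 2 hold, and $e^{-4mL}\delta_{m-1}=\sqrt\delta\,\delta_{m-1}>\delta$. As $x=\Theta(\ln\frac1\delta)$, this proves the lower bound.

If $m=m^*$, the upper bound is Theorem 1 with $\zeta=\delta$. Otherwise $m=\lfloor1/\varepsilon\rfloor$, so $(m+1)\varepsilon>1$. In this case, run the phases of Section 2.2.1 with
$$\zeta=\delta,\qquad\alpha=\frac{(m+1)\varepsilon-1}{3m},$$
under the following addition rule.

Maintain an arm $a$, initially arbitrary, and a number $z$, initially $0$. During phase $j$, create only leaves whose type contains $a$. If $\hat v_j+2\alpha\le z+\varepsilon$ at the end of the phase, return $a$. Otherwise, replace $a$ by an arm of $A(\ell_j)$ and replace $z$ by $\hat v_j-\alpha$. After $m$ replacements, return the current arm.

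On the event (5), $z$ never exceeds the value of $a$. If the test succeeds, all older leaves have mean at most $z+\varepsilon$ and all leaves of $B_j$ lie below $a$, so $a$ is correct. Each replacement increases $z$ by more than $\varepsilon-3\alpha$. After $m$ replacements, $z>m(\varepsilon-3\alpha)=1-\varepsilon$, so $a$ is again correct. By (4), the duration is $O((\ln\frac1\delta)^{\sigma_m})$.

**(c)** The upper bound is Theorem 1 with $m=m^*$ and $\zeta=\delta$.

For any fixed integer $1\le m\le m^*$, apply Theorem 2 with the standard levels and the parameters (13). There is then a constant $c_m>0$ such that, for all sufficiently small $\varepsilon$ and $\delta$,
$$T(\varepsilon,\delta)\ge c_m\big(\varepsilon^{-2}\ln\tfrac1\delta\big)^{\sigma_m}.\tag{14}$$
Taking $m=m^*$ gives the lower bound.

**(d)** Here $m^*=\infty$, so (14) holds for every fixed $m$. For $b<1$, the exponents $\sigma_m$ increase to $1/(1-b)$. Together with (3), this proves the first claim.

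Now let $b=1$ and $\delta=\varepsilon$. Then $\sigma_m=m$, and (3) gives $\ln T(\varepsilon,\varepsilon)=O(\ln^2\frac1\varepsilon)$. Conversely, apply Theorem 2 with $\eta=\frac12$, $L=1$, $m=\lfloor\frac16\ln\frac1\varepsilon\rfloor$ and the standard levels. The constant $c$ does not depend on $m$. For small $\varepsilon$, we therefore have
$$x=\frac{c}{22m^2\varepsilon^2}\ge\frac1\varepsilon\ge8m,\qquad e^{-4m}\delta_{m-1}\ge\frac{e^{-5m}}{n_0}\ge\frac{\varepsilon^{5/6}}{n_0}>\varepsilon.$$
Hence $T(\varepsilon,\varepsilon)>\varepsilon^{-m}=\exp\big(\Omega(\ln^2\frac1\varepsilon)\big)$. ∎
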